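# Fixed-Rank Conditional Score Matching Fails under Cauchy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural-kernelized conditional density estimator writes a log-conditional density as a sum of $d$ products $w_i(y)h_i(\boldsymbol x)$ and learns both factors by score matching. We ask whether a fixed rank $d$ suffices for the regression $y=\mu(\boldsymbol x)+\sigma\varepsilon$ at all noise levels $\sigma$. For Gaussian noise, $d=2$ is exact. For symmetric noise with Cauchy or heavier power tails, we prove that the answer is yes for the model but no for the estimator. Any prescribed accuracy in Kullback–Leibler and Fisher divergence is attained at a rank independent of $\sigma$. Nevertheless, at every fixed rank, every asymptotic minimizer of the population score matching objective becomes singular to the true conditional density as $\sigma\to0$. For smooth designs and accurate minimization, its Kullback–Leibler error is at least $(1-o(1))\log(1/\sigma)$, which to leading order is the error of ignoring $\boldsymbol x$. An arbitrarily small fixed proportion of Cauchy outliers in Gaussian noise is enough to cause this.

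## 1 Introduction

Score matching (Hyvärinen, 2005) fits a density without computing its partition function. Sasaki and Hyvärinen (2018) used it to construct the *neural-kernelized conditional density estimator* (NKC). Its unnormalized log-density is $\boldsymbol w(y)^\top\boldsymbol h(\boldsymbol x)$, where $\boldsymbol w$ is a kernel expansion and $\boldsymbol h$ is a neural network, both with $d$ outputs. Regression with heavy-tailed noise is one of their motivations. They also connect $\boldsymbol h$ to *sufficient dimension reduction* (SDR), and suggest that a small $d$ should give accurate estimates when a low-dimensional sufficient representation exists.

Their theory does not settle this suggestion. Universal approximation lets $d$ grow for a fixed target, and their SDR theorem assumes that $d$ terms represent the score exactly. In practice $d$ is fixed and the representation is approximate. What matters is then which approximation the objective selects.

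Several weaknesses of score matching are known. It is insensitive to the weights of well-separated mixture components (Wenliang et al., 2019; Wenliang and Kanagawa, 2020; Zhang et al., 2022), and poor isoperimetry can make it statistically inefficient (Koehler et al., 2022). These results say that a wrong density can fit almost as well as the right one. They do not describe the population optimum over learned features.

In this paper, we study that optimum for additive-noise regression, where the sufficient representation is one-dimensional. We first prove that a fixed rank approximates the conditional density uniformly in the noise level. We then prove that, at small noise levels, score matching strictly prefers other models, and that all the models it prefers put almost all their mass in the wrong place. This holds at every rank, with infinite data and unrestricted $\boldsymbol w$ and $\boldsymbol h$, even when the true conditional density is unimodal and analytic.

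## 2 Fixed-Rank Models for Heavy-Tailed Regression

**Problem Formulation:** Suppose that
$$y=\mu(\boldsymbol x)+\sigma\varepsilon\in\mathbb R,$$
where $\varepsilon$ is independent of $\boldsymbol x$ and $\mu(\boldsymbol x)$ has a Lebesgue density $\rho_0$. Only $\sigma$ varies. The noise has a positive even density $f$ with score $\psi=f'/f$, and we assume the following.

- **(N1)** For some $\alpha\in(0,1]$ and $c_0>0$, $f(t)=c_0|t|^{-1-\alpha}+O(|t|^{-1-2\alpha})$ for $|t|\ge1$.
- **(N2)** $|\psi(t)|\le C/(1+|t|)$.
- **(N3)** $f$ extends holomorphically to a strip around $\mathbb R$, on which $|f(t+is)|\le Cf(t)$.

These hold for the Cauchy density and for Student densities with at most one degree of freedom. They also hold for any mixture of a centered Gaussian with a positive proportion of one of these. Part of the main theorem uses a condition on the design.

- **(D)** $\rho_0$ is positive and smooth, and every $\rho_0^{(j)}/\rho_0$ has finite moments of all orders under $\rho_0$.

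Gaussian, logistic and Student designs satisfy (D).

**Models and Divergences:** A *rank-$d$ model* consists of a $C^1$ map $\boldsymbol w:\mathbb R\to\mathbb R^d$ and a measurable $\mathbb R^d$-valued map $\boldsymbol h$. Its Fisher divergence, in units of the noise level, is
$$J(\boldsymbol w,\boldsymbol h)=\sigma^2\,\mathbb E\big(\boldsymbol w'(y)^\top\boldsymbol h(\boldsymbol x)-\partial_y\log p(y|\boldsymbol x)\big)^2 .$$
This is the population objective of NKC up to a constant factor. The zero model has $J=I:=\mathbb E\psi(\varepsilon)^2$ for all $\sigma$.

Let $J^*=J^*_d(\sigma)$ be the infimum of $J$ over rank-$d$ models. By truncation and $L^2$ density, the infimum is the same over Gaussian-kernel expansions and feedforward networks with linear output, both of unrestricted size.

A *normalization* of the model on an interval $\mathcal Y$ is any conditional probability density $q(y|\boldsymbol x)$ on $\mathbb R$ which, for each $\boldsymbol x$, is proportional to $\exp(\boldsymbol w(y)^\top\boldsymbol h(\boldsymbol x))$ on $\mathcal Y$. The usual choice is $\mathcal Y=\mathbb R$. A smaller interval allows non-integrable tails to be repaired in any way. We evaluate $q$ by
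$$\mathrm{KL}=\mathbb E\log\frac{p(y|\boldsymbol x)}{q(y|\boldsymbol x)},\qquad \mathrm{TV}=\mathbb E\Big(1-\frac{q(y|\boldsymbol x)}{p(y|\boldsymbol x)}\Big)_+ .$$
The latter is the average total variation distance between the two conditional distributions.

**Approximation Capability:** The following proposition shows that the model class is adequate.

**Proposition 1.** *Assume (N1) and (N2). For every $\delta>0$ there is $d=d(\delta,f)$ such that, for every $\sigma>0$ and every design, some rank-$d$ model normalized on $\mathbb R$ has $\mathrm{KL}\le\delta$ and $J\le\delta$.*

The proof is in Appendix A. Thus population maximum likelihood at rank $d(\delta,f)$ is accurate at all noise levels.

## 3 Failure of Score Matching

**Main Result:** We consider near-minimizers, so the existence of an exact minimizer is not needed.

**Theorem 1.** *Assume (N1–N3) and fix any $d\ge1$. For each $\sigma$, take any rank-$d$ model with $J\le J_d^*(\sigma)+\eta_\sigma$. Let $q$ be any normalization of it on an interval $\mathcal Y_\sigma$, where $\mathbb P(y\in\mathcal Y_\sigma)\to1$. Then the following hold along any sequence $\sigma\to0$.*

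*(a) If $\eta_\sigma\to0$, then $\mathrm{TV}\to1$ and $\mathrm{KL}\to\infty$.*

*(b) If (D) holds and $\eta_\sigma=O(\sigma^\beta)$ for some $\beta\in(0,1]$, then*
$$\mathbb P\big(q(y|\boldsymbol x)\le\sigma^\gamma p(y|\boldsymbol x)\big)\to1\ \text{ for every }\gamma<\beta,\qquad \liminf\frac{\mathrm{KL}}{\log(1/\sigma)}\ge\beta .$$

The proof is in Appendix B.

For comparison, suppose that $\mathbb E\log(1+|\mu(\boldsymbol x)|)<\infty$. Reporting the standard Cauchy density for every $\boldsymbol x$ then gives $\mathrm{KL}=\log(1/\sigma)+O(1)$. By (b) with $\beta=1$, an accurately optimized NKC is no better than this to leading order.

Part (a) also shows that the objective has a strict preference. For $\delta<1$ and small $\sigma$, the accurate models of Proposition 1 miss the infimum of $J$ at their own rank by a gap bounded away from zero. Closing that gap destroys the density estimate. There is no conflict with the consistency of NKC, which takes $d\to\infty$ at fixed $\sigma$.

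**Outline of the Proof:** Measure $y$ in units of $\sigma$, so that $y=z+\varepsilon$ with $z$ spread over a range of length about $1/\sigma$. The rank-two log-density $\cos\omega(y-z)$ illustrates the problem. It can fit the score reasonably near $y=z$, yet it has about $1/\sigma$ equal modes in that range. We do not prove that optimal models are periodic, but we show in three steps that they spread their mass in a similar way.

1. We copy the model from one window to the whole line by repeated reflection. Each reflection has bounded cost, while the pairs $(y,z)$ separated by it have total weight of order $\int|t|f(t)\,dt$. This integral diverges exactly when $\alpha\le1$. Optimality then prevents the fitted score from growing with $|y-z|$.
2. This bound gives a stationary local limit. The limit is optimal, so it uses all $d$ features to fit the score locally.
3. A counting argument shows that such features cannot also suppress the density far from $z$.

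**Relation with Existing Work:** The closest results are those of Wenliang and Kanagawa (2020) and Koehler et al. (2022). The former exhibit wrong densities with small Fisher divergence from a mixture. The latter prove lower bounds on the asymptotic variance in well-specified exponential families. The Cauchy distribution has no Poincaré inequality, so the existence of some bad models with small $J$ is expected. Theorem 1 concerns *all* near-minimizers, in a class that contains good models, and more data does not remove the error.

Feng et al. (2024) compare Fisher and likelihood projections onto log-concave densities, where the shape constraint excludes distant modes. Gulati et al. (2026) observe empirically that product-form critics can need more dimensions than the latent variable has. By Proposition 1, our failure is not caused by a lack of dimensions.

Two proof ideas come from the study of pattern formation. Reflection arguments for one-dimensional minimizers appear in Müller (1993) and Giuliani et al. (2006). Translation-invariant local limits of minimizers were developed by Alberti and Müller (2001). We use these ideas, but no theorem from those papers.

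## 4 Conclusion

We showed that a one-dimensional sufficient representation does not make any fixed rank adequate for NKC under Cauchy-tailed noise, although a fixed rank is adequate for maximum likelihood in the same model. The result concerns scalar outputs and the population objective. It does not cover regularized or early-stopped fits that remain a fixed distance from the optimum. Its compactness step gives no explicit bound on how small $\sigma$ must be for a given $d$. Such a bound, and the case $\alpha>1$, remain open.

## A Proof of Proposition 1

In both appendices we measure $y$ in units of $\sigma$. Then $y=z+\varepsilon$, where $z=\mu(\boldsymbol x)/\sigma$ has density $\rho(z)=\sigma\rho_0(\sigma z)$. The ratio $q/p$ is unchanged, and the factor $\sigma^2$ in $J$ disappears. Positive constants $c,C$ do not depend on $\sigma$. By (N1), $f(t)\asymp(1+|t|)^{-1-\alpha}$.

Assouad (1983) proved that a doubling metric raised to any power in $(0,1)$ embeds bi-Lipschitzly in a finite-dimensional Euclidean space. Hence there is $\phi_0:\mathbb R\to\mathbb R^k$ with $|\phi_0(y)-\phi_0(z)|\asymp|y-z|^{\alpha/4}$. Put $\phi(y)=\int_0^1\phi_0(y+s)\,ds$. This map is $C^1$, and both $\phi'$ and $\phi-\phi_0$ are bounded. Thus $D(y,z)=|\phi(y)-\phi(z)|^2$ satisfies
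$$D\ge c|y-z|^{\alpha/2}-C,\qquad D+(\partial_yD)^2\le C(1+|y-z|)^{\alpha/2}.$$
The upper bound has finite expectation when $y-z=\varepsilon$.

The $2N$-periodic extension of $\log f$ from $[-N,N]$ is Lipschitz, because $f$ is even. A Fejér mean of sufficiently high order is therefore a trigonometric polynomial $P_N$ with
$$\sup_{[-N,N]}|P_N-\log f|\le\frac1N,\qquad\int_{-N}^N(P_N'-\psi)^2\le\frac1N,\qquad|P_N'|\le\sup|\psi| .$$

For $\lambda\in(0,1)$, take the unnormalized log-density $P_N(y-z)-\lambda D(y,z)$. It is a finite sum of products $w_i(y)h_i(z)$, whose number depends only on $k$ and $P_N$. Uniformly in $z$, its partition function is at most
$$e^{1/N}+C\int_{|t|>N}e^{-c\lambda|t|^{\alpha/2}}dt,$$
which tends to one as $N\to\infty$. Moreover,
$$\mathbb E[\log f(\varepsilon)-P_N(\varepsilon)]\le N^{-1}+CN^{-\alpha}\log N,\qquad\mathbb E(P_N'(\varepsilon)-\psi(\varepsilon))^2\le CN^{-\alpha}.$$
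Hence $\mathrm{KL}\le C\lambda+o(1)$ and $J\le C\lambda^2+o(1)$ as $N\to\infty$, uniformly in the law of $z$. Choosing $\lambda$ small and then $N$ large completes the proof. ∎

## B Proof of Theorem 1

For the given model, write
$$u=\boldsymbol w',\qquad M(t)=\boldsymbol h(\boldsymbol x)^\top u(z+t),\qquad m(t)=\mathbb EM(t)^2 .$$
Since $J=\mathbb E(M(\varepsilon)-\psi(\varepsilon))^2\le I+\eta_\sigma$, we have
$$\int fm\le C.\tag{1}$$

Let $\mathcal H=L^2(f(t)dt;\mathbb R^d)$. Each shift $\tau_sV=V(s+\cdot)$ is a bounded operator on $\mathcal H$. Define
$$\ell(V)=\min_{v\in\mathbb R^d}\int(v^\top V-\psi)^2f\in[0,I].$$
Then
$$J^*\le\mathbb E\,\ell(\tau_zV)\quad\text{for every }V\in\mathcal H.\tag{2}$$
For continuous $V$, take $\boldsymbol w'=V$ and let $\boldsymbol h$ be the minimum-norm least-squares coefficient. The general case follows by approximation and the reverse Fatou lemma, because $\ell$ is bounded and upper semicontinuous.

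Finally, let $\Delta(b)=\sup_{|s|\le b}\|\rho_0(\cdot+s)-\rho_0\|_1$, which tends to zero as $b\to0$.

### B.1 Random Windows

We first place $z$ almost uniformly in a random window $[z-\zeta,\,z-\zeta+r]$.

**Lemma 1.** *There are $R=R_\sigma\to\infty$ and $\kappa=\kappa_\sigma\to0$, with $\sigma R\to0$ and $\eta_\sigma R\le C$, such that the following holds. For every $r\in[1,R]$ one can draw $\zeta\in[0,r]$ given $\boldsymbol x$, with a density $\Lambda_r(\zeta|z)/r$, so that:*

*(i) $|\Lambda_r-1|\le\kappa r/R$;*

*(ii) the law of $(z-\zeta,\zeta)$ is within total variation $C/R$ of a product law whose second factor is uniform.*

*In case (b), one can take $R=\sigma^{-\gamma}$ for any $0<\gamma<\beta$.*

*Proof.* In case (a), take $\Lambda_r=1$. The distance in (ii) is at most $\Delta(\sigma R)$, so it suffices to let $R$ grow slowly enough.

In case (b), put $\theta=(1-\gamma)/2$ and choose $k\ge1$ with $(1-\gamma)(k+1)\ge\gamma$. As in the Euler–Maclaurin formula, define polynomials by $b_0=1$ and, for $j\ge1$, by $b_j'=-b_{j-1}$ and $\int_0^1b_j=0$. Set
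$$W(z,\zeta)=\sum_{j=0}^kr^jb_j(\zeta/r)\rho^{(j)}(z).$$
Let $\Omega$ be the set where $|\rho^{(j)}|>\sigma^{j-\theta}\rho$ for some $1\le j\le k$. Take $\Lambda_r=W/\rho$ outside $\Omega$ and $\Lambda_r=1$ on $\Omega$. Then $\Lambda_r$ has mean one in $\zeta$, and
$$|\Lambda_r-1|\le Cr\sigma^{1-\theta}=C\sigma^\theta r/R.$$
For small $\sigma$ this defines a density satisfying (i).

By (D) and Markov's inequality, $\mathbb P(z\in\Omega)$ is smaller than every power of $\sigma$. By Cauchy–Schwarz, so is $\sup_\zeta\int_\Omega|W-\rho|\,dz$. Next, the derivative of $W$ along a diagonal telescopes:
$$\frac{d}{d\zeta}W(a+\zeta,\zeta)=r^kb_k(\zeta/r)\rho^{(k+1)}(a+\zeta).$$
Hence $\int|W(a+\zeta,\zeta)-W(a,0)|\,da\le C(\sigma r)^{k+1}\le C/R$.

The joint density of $(z-\zeta,\zeta)$ is therefore within $C/R$ in $L^1$ of $W(a,0)/r$, which does not depend on $\zeta$. It is then within $2C/R$ of its own average over $\zeta$, which proves (ii). ∎

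### B.2 Reflection Bounds the Fitted Score

**Lemma 2.** *For every $\xi\in(0,1)$ and all small $\sigma$, there is $n\in[R^{1-\xi},R]$ with $\frac1n\int_{-n}^nm\le C/\xi$.*

*Proof.* **Step 1: the competitor.** Fix $r\in[1,R]$ and let $F(y)=\operatorname{dist}(y,2r\mathbb Z)$. For $a\in\mathbb R$, put
$$u_a(y)=u(a+F(y)),\qquad L(a,\zeta)=\ell(\tau_\zeta u_a).$$
The function $L(a,\cdot)$ is $2r$-periodic. It is also even, since $u_a$ and $f$ are even and $\psi$ is odd. Applying (2) to $\tau_su_a$ and averaging over $s\in[0,2r]$ gives
$$J^*\le\frac1r\int_0^rL(a,\zeta)\,d\zeta\quad\text{for every }a.$$

Draw $\zeta$ as in Lemma 1, independently of $\varepsilon$, and let $T=F(\zeta+\varepsilon)-\zeta$. Then $u_{z-\zeta}(\zeta+\varepsilon)=u(z+T)$. We use (ii) with $0\le L\le I$, and then take $v=\boldsymbol h(\boldsymbol x)$ in the definition of $\ell$:
$$J^*\le\mathbb EL(z-\zeta,\zeta)+C/R\le\mathbb E(M(T)-\psi(\varepsilon))^2+C/R .$$
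We always have $|T|\le|\varepsilon|$, and $T=\varepsilon$ outside the event $\mathcal X=\{\zeta+\varepsilon\notin[0,r]\}$. Since $J\le J^*+C/R$,
$$\mathbb E\,1_{\mathcal X}\big(M(\varepsilon)^2-M(T)^2\big)\le\frac CR+2\,\mathbb E\,1_{\mathcal X}|\psi(\varepsilon)|\big(|M(\varepsilon)|+|M(T)|\big).\tag{3}$$

**Step 2: a linear inequality for $m$.** If $\zeta$ is exactly uniform, the sub-probability density of $\varepsilon$ on $\mathcal X$ is $A_r(t)=\min(1,|t|/r)f(t)$. That of $T$ on $\mathcal X$ is an even function $B_r$ supported on $[-r,r]$. Summing over preimages under $F$ gives, for $0\le t\le r$,
$$B_r(t)=\Big(1-\frac tr\Big)\sum_{j\ne0}f(t+2jr)+\frac1{2r}\sum_{j\in\mathbb Z}\int_t^{2r-t}f(s+2jr)\,ds.\tag{4}$$
The first term is at most $Cr^{-1-\alpha}$, and the second is at most $\mathbb P(|\varepsilon|\ge t)/(2r)$. Consequently,
$$A_r+B_r\le Cr^{-1}(1+|t|)^{-\alpha},\qquad A_r+B_r\le Cf.\tag{5}$$
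In particular, every term in (3) is finite by (1).

By (N2), $|\psi(\varepsilon)|\le C/(1+|\varepsilon|)\le C/(1+|T|)$. Hence the last term of (3) is at most
$$C\int\frac{A_r+B_r}{1+|t|}\sqrt m\le\frac Cr\int f\sqrt m\le\frac Cr .$$
Using (i) on the left side of (3), we obtain
$$\int\Big[A_r-B_r-\frac{\kappa r}R(A_r+B_r)\Big]m\le\frac Cr,\qquad1\le r\le R.\tag{6}$$

**Step 3: averaging over window lengths.** Put
$$\mathcal K(t)=\int_1^Rr^{\alpha-1}(A_r-B_r)(t)\,dr,\qquad S=1+\int_1^Rr^{\alpha-2}dr .$$
We claim that
$$\mathcal K(t)\ge cR^{\alpha-1}(1+|t|)^{-\alpha}-CSf(t)\quad\text{for }|t|\le R.\tag{7}$$
For $|t|\le1$ this follows from (5). By evenness, it remains to treat $1\le t\le R$.

Define $A_r^\circ,B_r^\circ$ for all $r>0$ by replacing $f$ with $c_0|\cdot|^{-1-\alpha}$. Every argument of $f$ in (4) has modulus at least $t$. So (N1) and the estimates following (4), with $2\alpha$ in place of $\alpha$, give
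$$|A_r-A_r^\circ|+|B_r-B_r^\circ|\le C\min(1,t/r)\,t^{-1-2\alpha}.$$
Also $\int_1^Rr^{\alpha-1}\min(1,t/r)\,dr\le CSt^\alpha$. The replacement therefore changes $\mathcal K(t)$ by at most $CSf(t)$. Extending the integral to $0<r<1$ then changes it by $c_0t^{-1-\alpha}/\alpha\le Cf(t)$.

With $g=A_1^\circ-B_1^\circ$, homogeneity yields
$$\int_0^Rr^{\alpha-1}(A_r^\circ-B_r^\circ)(t)\,dr=\int_0^Rr^{-2}g(t/r)\,dr=\frac1t\int_{t/R}^\infty g .$$
Let $0<s\le1$ and take $r=1$. Since $|T|\le|\varepsilon|$, the quantity $2\int_s^\infty g$ is the measure of $\{|T|\le s<|\varepsilon|\}$ under $c_0|\varepsilon|^{-1-\alpha}d\zeta\,d\varepsilon$. This set contains
$$\{0\le\zeta\le s,\ -s-2\zeta\le\varepsilon<-s\},$$
because there $0\le F(\zeta+\varepsilon)\le|\zeta+\varepsilon|\le s+\zeta$. This region has area $s^2$, and $|\varepsilon|\le3s$ on it. Thus $\int_s^\infty g\ge cs^{1-\alpha}$, and taking $s=t/R$ proves (7).

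**Step 4: choosing the scale.** Multiply (6) by $r^{\alpha-1}$ and integrate over $[1,R]$. The region $|t|>R$ contributes a nonnegative amount, since $B_r=0$ there and $\kappa\le1$. For $|t|\le R$, (5) bounds the coefficient of $m$ in the $\kappa$ term by $C\kappa R^{\alpha-1}(1+|t|)^{-\alpha}$. The main term of (7) absorbs this for small $\sigma$. Using (1), we conclude that
$$\int_{-R}^R(1+|t|)^{-\alpha}m(t)\,dt\le CSR^{1-\alpha}.$$
If $\alpha<1$, then $S$ is bounded and $n=R$ works. If $\alpha=1$, then
$$\int_{R^{1-\xi}}^R\Big(\frac1r\int_{-r}^rm\Big)\frac{dr}r\le\int_{-R}^R\frac{m(t)\,dt}{\max(1,|t|)}\le C\log R .$$
The range of integration has $dr/r$-measure $\xi\log R$, so it contains a suitable $n$. ∎

### B.3 Optimal Stationary Features Use Every Direction

A random element $V$ of $\mathcal H$ is *stationary* if $\tau_sV$ has the law of $V$ for every $s$. Let $e_d$ be the infimum of $\mathbb E\ell(V)$ over stationary $V$, and call $V$ *optimal* if it attains $e_d$. Averaging (2) gives
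$$J^*\le e_d\quad\text{for every }\sigma.\tag{8}$$

**Lemma 3.** *Let $V$ be optimal. Almost surely, the components of $V$ are linearly independent, so $\ell(\tau_sV)$ has a unique minimizing vector $\hat h(s)$. Moreover, almost surely, $\det(\hat h(s_1),\dots,\hat h(s_d))\ne0$ for almost every $(s_1,\dots,s_d)$.*

*Proof.* Let $E$ be the shift-invariant event that the components are dependent. On $E$, replace the first component that lies in the span of the others by $\cos(\omega t+\vartheta)$. Here $\omega$ is standard normal, $\vartheta$ is uniform on $[0,2\pi]$, and $\omega,\vartheta,V$ are independent.

The new process is stationary, and its span contains the old one. By optimality, $\ell$ is almost surely unchanged. On $E$, the least-squares residual of $\psi$ is therefore orthogonal in $L^2(f)$ to $\cos(\omega t+\vartheta)$ for almost every $(\omega,\vartheta)$. By uniqueness of Fourier transforms, the residual vanishes.

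By stationarity, almost surely on $E$ every translate $\psi(\cdot-j)$, $j\in\mathbb Z$, lies in the span of the components of $V$. Choose $t_0$ with $\psi(t_0)\ne0$. By (N2), the matrix $(\psi(t_0+(i-j)N))_{i,j=0}^d$ is invertible for large integers $N$. So $d+1$ of these continuous translates are linearly independent, which forces $\mathbb P(E)=0$.

We can now write $\hat h(s)=G(s)^{-1}\boldsymbol b(s)$, where
$$G(s)=\int V(t)V(t)^\top f(t-s)\,dt,\qquad\boldsymbol b(s)=\int V(t)f'(t-s)\,dt .$$
By (N3) and Cauchy's estimate, both integrals are holomorphic in a strip. Hence $\hat h$ is real analytic.

Let $\Pi$ be the orthogonal projection onto the span of $\{\hat h(s):s\in\mathbb R\}$. It is a measurable, shift-invariant function of $V$, and $\hat h(0)^\top\Pi V=\hat h(0)^\top V$. Thus $\Pi V$ is stationary and optimal. By the first part its components are independent, so $\Pi$ is the identity. The determinant is therefore a real analytic function that is not identically zero, and its zero set is null. ∎

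### B.4 The Local Limit

Fix $\xi$ and take $n$ from Lemma 2, so that $n\to\infty$ and $\sigma n\to0$. Partition $\mathbb R$ into cells of length $n$. Let $\bar\rho$ be obtained by averaging $\rho$ over each cell. Then $\|\rho-\bar\rho\|_1\le2\Delta(\sigma n)\to0$.

Let $a=z-s$, where $s$ is independent and uniform on $[0,1]$. Given $a$, draw $d$ independent copies $(\boldsymbol x_i,y_i,s_i)$ from the conditional law of $(\boldsymbol x,y,s)$. The pair $(a,s)$ has density $\rho(a+s)$. Hence the law of $(a,s_1,\dots,s_d)$ is within total variation $o(1)$ of $\bar\rho\otimes\mathrm{Unif}[0,1]^d$.

Let $Q$ be the cell containing $a$, and put
$$U_Q=\frac1n\int_Quu^\top,\qquad V(t)=U_Q^{-1/2}u(a+t)\,1_Q(a+t),\qquad H_i=U_Q^{1/2}\boldsymbol h(\boldsymbol x_i),$$
using the pseudo-inverse if necessary. On $Q$, the vector $u$ lies in the range of $U_Q$. Therefore $H_i^\top V(t)=\boldsymbol h(\boldsymbol x_i)^\top u(a+t)$ whenever $a+t\in Q$. Let $\mathbf H=(H_1,\dots,H_d)$, and set $\|\mathbf H^{-1}\|=\infty$ if this matrix is singular.

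**Lemma 4.** *Every sequence $\sigma\to0$ has a subsequence along which $\|V\|_{\mathcal H}$, $\|\mathbf H\|$ and $\|\mathbf H^{-1}\|$ are asymptotically bounded in probability.*

*Proof.* If $a$ has density $\bar\rho$, then $\mathbb E|V(t)|^2\le d$ for every $t$. This bounds $\|V\|_{\mathcal H}$ in probability. With probability tending to one, $a+s_i\in Q$. In that case
$$|H_i|^2=\frac1n\int_Q(\boldsymbol h(\boldsymbol x_i)^\top u)^2\le\frac1n\int_{-n}^nM_i(t)^2\,dt,$$
where $M_i$ is $M$ evaluated at $\boldsymbol x_i$. Lemma 2 therefore bounds $\|\mathbf H\|$ in probability.

Embed $\mathcal H$ compactly and injectively in a separable Hilbert space. Apply the Prokhorov and Skorokhod theorems there to $(V,\|V\|_{\mathcal H},\mathbf H,(s_i))$. Along a subsequence, we obtain versions for which, almost surely, $V\to V^\infty$ weakly in $\mathcal H$, $H_i\to H_i^\infty$ and $s_i\to s_i^\infty$. The $s_i^\infty$ are independent, uniform, and independent of $V^\infty$.

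For fixed $b$, replacing $a$ by $a+b$ changes its law by $o(1)$ in total variation. With probability $1-o(1)$, it also leaves $Q$ unchanged and so replaces $V$ by $\tau_bV$. Thus $V^\infty$ is stationary.

For fixed $K$, let
$$\Phi_K=\int_{-K}^K\big(H_i^\top V(s_i+t)-\psi(t)\big)^2f(t)\,dt .$$
With probability $1-o(1)$ we have $[a-K,a+K+1]\subset Q$, and then $\Phi_K\le\int(M_i-\psi)^2f$. By (8), for fixed $N$,
$$\mathbb E\min(\Phi_K,N)\le J+o(1)\le e_d+o(1).$$
The functional $\Phi_K$ is lower semicontinuous under the convergence above. Apply Fatou's lemma and then let $N,K\to\infty$. This gives the last inequality in
$$e_d\le\mathbb E\ell(V^\infty)=\mathbb E\ell(\tau_{s_i^\infty}V^\infty)\le\mathbb E\int\big((H_i^\infty)^\top\tau_{s_i^\infty}V^\infty-\psi\big)^2f\le e_d .$$
So $V^\infty$ is optimal, and $H_i^\infty=\hat h(s_i^\infty)$ almost surely. By Lemma 3, the limit of $\mathbf H$ is almost surely invertible, which bounds $\|\mathbf H^{-1}\|$ in probability. ∎

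### B.5 Counting the Mass of $q$

We claim that
$$\mathbb P\big(q(y|\boldsymbol x)\ge n^{-1+\xi}\big)\to0.\tag{9}$$
Suppose instead that this probability is at least $\delta>0$ along a subsequence, and pass to a further subsequence as in Lemma 4. By conditional independence and Jensen's inequality, all $d$ pairs $(\boldsymbol x_i,y_i)$ satisfy the inequality with probability at least $\delta^d$.

Hence there is a fixed $K$ such that, for small $\sigma$, the following hold together with probability at least $\delta^d/2$:

- $q(y_i|\boldsymbol x_i)\ge n^{-1+\xi}$ for every $i$;
- every $y_i$ lies in $[a-K,a+K]$, and this interval is contained in $Q\cap\mathcal Y_\sigma$;
- $\|V\|_{\mathcal H}$, $\|\mathbf H\|$ and $\|\mathbf H^{-1}\|$ are at most $K$.

For the second item, note that under $\bar\rho$ the probability that $a$ is within $K$ of an endpoint of $Q$ or of $\mathcal Y_\sigma$ is $O(K/n)$. From now on, constants may depend on $d$, $\delta$ and $K$.

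Call $a$ *marked* if these events have positive joint conditional probability given $a$. The marked set has $\bar\rho$-measure at least $\delta^d/3$ for small $\sigma$. So some cell $Q$ contains a marked set of length at least $\delta^dn/3$. In it, choose a set $\mathcal A$ of at least $cn$ marked points at mutual distances greater than $2K$.

For each $a\in\mathcal A$, fix a realization satisfying the three items, and denote its matrix by $\mathbf H_a=(H_{a,1},\dots,H_{a,d})$. These matrices lie in a fixed bounded set. After retaining a constant fraction of $\mathcal A$, we may assume that
$$\|\mathbf H_a-\mathbf H_{a'}\|\le\frac1{2K\sqrt d}\quad\text{for all }a,a'\in\mathcal A.\tag{10}$$

Let $\tilde w$ be a primitive of $U_Q^{-1/2}u$ on $Q$. The bound on $\|V\|_{\mathcal H}$ gives $|\tilde w(y)-\tilde w(a)|\le C$ when $a\in\mathcal A$ and $|y-a|\le K$. Let $(\boldsymbol x_i,y_i)$ be a pair attached to $a$, let $a'\in\mathcal A$, and let $|y-a'|\le K$. Then
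$$q(y|\boldsymbol x_i)=q(y_i|\boldsymbol x_i)\,e^{H_{a,i}^\top(\tilde w(y)-\tilde w(y_i))}\ge c\,n^{-1+\xi}e^{H_{a,i}^\top(\tilde w(a')-\tilde w(a))}.$$
The intervals around the points $a'$ are disjoint, and $q(\cdot|\boldsymbol x_i)$ has total mass one. Hence
$$\sum_{a'\in\mathcal A}e^{H_{a,i}^\top(\tilde w(a')-\tilde w(a))}\le Cn^{1-\xi}\quad\text{for all }a\in\mathcal A,\ i\le d.\tag{11}$$

Put $v=\tilde w(a')-\tilde w(a)$. For large $n$, applying (11) at $a$ and at $a'$ gives $H_{a,i}^\top v\le\log n$ and $-H_{a',i}^\top v\le\log n$. With (10), this yields $|H_{a,i}^\top v|\le\log n+|v|/(2K\sqrt d)$ for every $i$. Therefore
$$\frac{|v|}K\le|\mathbf H_a^\top v|\le\sqrt d\,\log n+\frac{|v|}{2K}.$$
So the points $\tilde w(a)$, $a\in\mathcal A$, lie in a set of diameter $C\log n$ in $\mathbb R^d$. Some set of diameter one then contains $\tilde w(a)$ for at least $cn/(\log n)^d$ indices $a$. Applying (11) at one of these indices gives
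$$c\,e^{-K}\frac n{(\log n)^d}\le Cn^{1-\xi},$$
which is false for large $n$. This proves (9).

Finally, $p(y|\boldsymbol x)=f(\varepsilon)\ge R^{-\xi}$ with probability tending to one. Since $n\ge R^{1-\xi}$, (9) gives
$$\mathbb P\big(q/p\le R^{-(1-3\xi)}\big)\to1\quad\text{for every }\xi\in(0,1/3).$$
It follows that $\mathrm{TV}\to1$. Also $\mathbb E(\log(q/p))_+\le\mathbb E(q/p)=1$, so $\mathrm{KL}\ge(1-o(1))\log R$. This proves (a). Part (b) follows by taking $R=\sigma^{-\gamma'}$ in Lemma 1, with $\gamma'<\beta$ arbitrarily close to $\beta$. ∎
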